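# Prediction-Powered Regression with a Continuous Black Box: Beyond the Calibration Minimax Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of a $\beta$-Hölder regression function of $d$ covariates when the pseudo-labels are values of a black-box predictor $g$ and the calibration function has smoothness $s>\beta$. Existing minimax theory counts the pseudo-label as one more input and requires smoothness in that input. We show that this requirement can be dropped when $g$ is continuous, whatever its accuracy or modulus of continuity. For $s\le2$ and sufficiently many pseudo-labels, the minimax risk with $n$ labels is $n^{-2/(2+\alpha)}$ up to logarithms, where $\alpha=(d-1)/s+1/\beta$. For $s>2$, the exponent $\alpha$ increases by at most $1-2/s$ in every dimension, and by at least half that amount when $\beta<1$. Under joint smoothness, we determine the minimax rate for every $s$ when $\beta\le1$. For all $\beta$, we show that the known calibration exponent $(d+1)/s$ is sharp if and only if $s\ge2\beta$. These gains vanish for a discontinuous predictor, and also for a pair of continuous predictors.

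## 1 Introduction

A common source of pseudo-labels is a pretrained model that is held fixed and applied to the covariates. This is the original setting of prediction-powered inference (Angelopoulos et al., 2023). The model may be biased, its output may be on the wrong scale, and it may oscillate rapidly. For most neural networks and kernel machines, however, it is known to be continuous.

Let $X\in\mathcal X=[0,1]^d$ with $d\ge2$, and let $\widetilde Y=g(X)\in[0,1]$. The target is $f^*(x)=\mathbb E(Y\mid X=x)$. The data are two independent i.i.d. samples,

$$\mathcal L=\{(X_i,Y_i,\widetilde Y_i)\}_{i=1}^n,\qquad \mathcal U=\{(X_j,\widetilde Y_j)\}_{j=1}^N,\qquad N\ge n\ge2.$$

The calibration function $\mu^*(x,w)=\mathbb E(Y\mid X=x,\widetilde Y=w)$ satisfies

$$f^*(x)=\mu^*(x,g(x)).\tag{1.1}$$

Two lines of work address this problem. One corrects the black box additively, so that $\mu^*(x,w)-w$ is a smooth function of $x$ alone (Li and Zhang, 2026; Zhou, 2026). The other learns a general calibration function and uses it to impute responses (Xia and Wainwright, 2024; Su, Zhou and Huang, 2026).

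Our starting point is the minimax theory of Su, Zhou and Huang (2026). Write $r(a)=2/(2+a)$, so that a smaller exponent $a$ means a faster rate $n^{-r(a)}$. Suppose $f^*$ is $\beta$-Hölder and $\mu^*$ is jointly $s$-Hölder. Allowing any law of $\widetilde Y$ given $X$, they show that the labeled-sample term of the minimax risk has exponent

$$\min\{d/\beta,\ (d+1)/s\}.\tag{1.2}$$

Pseudo-labels then improve on the supervised exponent $d/\beta$ only if $s>\beta(1+1/d)$.

For a continuous black box, the two smoothness conditions interact. To see why, suppose that $f^*=c\circ g$ for an arbitrary function $c$. The segment from a minimizer of $g$ to a maximizer meets every level set of $g$. Hence $f^*$ is determined by its restriction to that segment, which is a univariate $\beta$-Hölder function. Repeating this in cubes of side $\delta^{1/s}$ suggests that $\delta^{-\alpha}$ numbers determine $f^*$ to accuracy $\delta$, where

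$$\alpha=\frac{d-1}{s}+\frac1\beta .\tag{1.3}$$

The argument is valid for $s\le1$. For $s>1$, a local polynomial must be recovered on each level set. A level set can follow the zero set of that polynomial almost everywhere and leave it only in a small region. Controlling such regions is the main task of this paper, and they do change the exponent once $s>2$.

We address three questions.

(i) *Must calibration be smooth in the pseudo-label?* No. With arbitrary dependence on the pseudo-label, the minimax exponent is $\alpha$ for $s\le2$. For every $s>2$ it is at most $\alpha+1-2/s$, and it is at least $\alpha+1/2-1/s$ when $\beta<1$ (Theorems 2 and 3).

(ii) *Is the calibration exponent $(d+1)/s$ optimal for a continuous black box?* Under joint smoothness, it is optimal exactly when $s\ge2\beta$. For $s\le2$ the correct exponent is $\min\{\alpha,(d+1)/s\}$. These two cases cover every $s$ when $\beta\le1$ (Corollary 4.1).

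(iii) *When do pseudo-labels improve on supervised regression?* For $\beta<2$, they do so if and only if $s>\beta$ (Corollary 4.2). It is essential that the predictor be both continuous and scalar (Proposition 4).

Section 2 defines the estimator, and Section 3 bounds its risk. Section 4 gives lower bounds and comparisons. Section 5 treats linear and polynomial calibration. Section 6 discusses earlier work, and Section 7 lists what remains open. All proofs are in the Supplementary Material (SM) that follows.

**Notation.** Constants $c,C>0$, including those implicit in $\lesssim$ and $\asymp$, depend only on the fixed class parameters and on an arbitrary fixed $\eta>0$. They never depend on $g$. We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. The ball of radius $B$ in the Hölder space of order $a$ is $C^a(\Omega,B)$. Its norm controls the derivatives up to order $\lceil a\rceil-1$ and the Hölder seminorm of the highest ones. Unless stated otherwise, $0<\beta<s$.

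## 2 Prediction-Powered Estimation from a Continuous Black Box

### 2.1 Calibration Classes

We use a *smooth* class and a *free* class of calibration functions:

$$\mathcal M_{\rm S}=C^s(\mathcal X\times[0,1],B),\qquad 
\mathcal M_{\rm F}=\{\mu:\ \mu(\cdot,w)\in C^s(\mathcal X,B)\text{ for every }w\}.$$

The free class contains the smooth class and places no restriction on the dependence on $w$. In particular, it is unaffected by a monotone change of scale of the predictions.

For $j\in\{\rm S,F\}$, a continuous $g$ and $\delta>0$, let

$$\mathcal F_j(g,\delta)=\Big\{f\in C^\beta(\mathcal X,B):\ \sup_x|f(x)-\mu(x,g(x))|\le\delta\text{ for some }\mu\in\mathcal M_j\Big\}.$$

### 2.2 Two-Step Construction

Fix an integer $m\ge1$ and a resolution $\delta>0$.

- **Step 1: Interpolation of the pseudo-labels.** Divide $\mathcal X$ into $m^d$ equal cubes. Give each vertex the pseudo-label of the nearest covariate in $\mathcal U$. Multilinear interpolation yields a continuous function $\widehat g$.

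- **Step 2: Regression on $X$.** Let $\mathcal H$ be the finite net of $\mathcal F_j(\widehat g,\delta)$ given by Theorem 1 below, and set
$$\widehat f\in\arg\min_{f\in\mathcal H}\frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}^2 .$$

Without a modulus of continuity, $\widehat g$ need not be close to $g$. We use only that each value $\widehat g(x)$ is attained by $g$ somewhere near $x$. The pseudo-labels in $\mathcal L$ are not needed.

## 3 Risk Bounds

**Assumption 1 (Continuous black box).** $\widetilde Y=g(X)$ for an unknown continuous $g:\mathcal X\to[0,1]$.

**Assumption 2 (Hölder smoothness).** $f^*\in C^\beta(\mathcal X,B)$, and (1.1) holds for all $x$ with some $\mu^*\in\mathcal M_j$.

**Assumption 3 (Design and noise).** The density of $X$ is at least $c_X\in(0,1]$. For a fixed $\sigma>0$ and all real $t$, $\mathbb E[e^{t\{Y-f^*(X)\}}\mid X]\le e^{\sigma^2t^2/2}$.

Let $\mathcal P_j$ be the class of distributions satisfying these assumptions. Thus $\mathcal P_{\rm S}$ is the class of Su, Zhou and Huang (2026), restricted to continuous black boxes and to design densities bounded below. Define

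$$\overline\alpha_{\rm F}=\alpha+\Big(1-\frac2s\Big)_+,\qquad
\overline\alpha_{\rm S}=\frac{d+1}{s}-\frac{d+1}{d+1+(s-2)_+}\Big(\frac2s-\frac1\beta\Big)_+ .$$

For $s\le2$, these equal $\alpha$ and $\alpha\wedge(d+1)/s$, respectively.

**Theorem 1 (Entropy bound).** *Let $j\in\{\rm S,F\}$. For every continuous $g:\mathcal X\to[0,1]$ and every $\delta\in(0,1/2]$, the class $\mathcal F_j(g,\delta)$ contains a $C\delta$-net $\mathcal H$ in the supremum norm with*

$$\log|\mathcal H|\le C\delta^{-\overline\alpha_j}\,\delta^{-\eta}.$$

*If $s\le2$, or if $j=\rm S$ and $s\ge2\beta$, the factor $\delta^{-\eta}$ can be replaced by $\log^2(1/\delta)$.*

The proof builds from $g$ a short network of curves, supplemented by isolated points. Two members of the class that nearly agree on this network nearly agree everywhere.

**Theorem 2 (Convergence rate).** *Take $m=1\vee\lfloor\{c_XN/(3\log N)\}^{1/d}\rfloor$ and*

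$$\delta=\{n^{-1/(2+\overline\alpha_j)}\vee C_0m^{-(\beta\wedge1)}\}\wedge\tfrac12,$$

*with $C_0$ sufficiently large. Then*

$$\sup_{P\in\mathcal P_j}\mathbb E\|\widehat f-f^*\|_{L^2(P_X)}^2\lesssim n^{-r(\overline\alpha_j)}\,n^{\eta}+\Big(\frac{\log N}{N}\Big)^{2(\beta\wedge1)/d}.$$

*If $s\le2$, or if $j=\rm S$ and $s\ge2\beta$, the factor $n^\eta$ can be replaced by $\log^2n$.*

For example, let $d=10$, $\beta=1$ and $s=2$. The supervised rate is $n^{-1/6}$. With enough pseudo-labels, Theorem 2 gives $n^{-4/15}$ up to logarithms, with no regularity in the pseudo-label.

**Remark 1 (Known predictor).** If $g$ is known, take $\widehat g=g$. The second term then disappears, and the design distribution may be arbitrary.

## 4 Minimax Bounds and Comparisons

Let

$$\mathfrak M(n,N;\mathcal P)=\inf_{\widehat f}\sup_{P\in\mathcal P}\mathbb E_P\|\widehat f-f^*_P\|^2_{L^2(P_X)},$$

where $\widehat f$ may be any estimator based on $(\mathcal L,\mathcal U)$.

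**Theorem 3 (Minimax lower bounds).**

*(i) With $\underline\alpha_{\rm F}=\alpha$ and $\underline\alpha_{\rm S}=\alpha\wedge(d+1)/s$,*

$$\mathfrak M(n,N;\mathcal P_j)\gtrsim n^{-r(\underline\alpha_j)}+N^{-2\beta/d}.$$

*(ii) If $\beta<1$ and $s>2$, this bound holds with $\underline\alpha_{\rm F}=\alpha+1/2-1/s$.*

Part (ii) shows that the change of behavior at $s=2$ is a property of the problem, in every dimension $d\ge2$.

### 4.1 Minimax Optimality

**Corollary 4.1 (Minimax rates).** *Suppose that $\beta\le1$ or $N\ge n^{d/2}$. In each row of Table 1,*

$$\mathfrak M(n,N;\mathcal P_j)\asymp n^{-r(a)}+N^{-2\beta/d}$$

*up to logarithmic factors.*

**Table 1.** Regimes with matching upper and lower bounds.

| Class | Regime | Exponent $a$ |
|---|---|---|
| $\mathcal P_{\rm S}$ | $s\le2$ and $s<2\beta$ | $(d-1)/s+1/\beta$ |
| $\mathcal P_{\rm S}$ | $s\ge2\beta$ | $(d+1)/s$ |
| $\mathcal P_{\rm F}$ | $s\le2$ | $(d-1)/s+1/\beta$ |
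| $\mathcal P_{\rm F}$ | $s>2$, $d=2$, $\beta<1$ | $1/2+1/\beta$ |

For $\mathcal P_{\rm S}$, the only remaining regime is $2<s<2\beta$. There the exponent lies between $\alpha$ and

$$\overline\alpha_{\rm S}=\alpha+\frac{s-2}{d+s-1}\Big(\frac2s-\frac1\beta\Big)<\frac{d+1}{s}.$$

The gap is $O(1/d)$. In particular, for every $\beta$, the exponent $(d+1)/s$ is sharp if and only if $s\ge2\beta$.

### 4.2 Minimax Comparisons Across Pseudo-Label Mechanisms

Taking $\mu^*(x,w)=cw$ shows that both classes contain every nonnegative $f^*$ in a small $\beta$-Hölder ball. Without pseudo-labels, their minimax rate is therefore the supervised rate $n^{-r(d/\beta)}$ (Stone, 1982).

**Corollary 4.2 (When pseudo-labels help).** *Let $\beta<2$, $s>0$ and $N\ge n^{\beta\vee1}$. For either class, $\mathfrak M(n,N;\mathcal P_j)=o(n^{-r(d/\beta)})$ if and only if $s>\beta$. In that case the improvement is polynomial in $n$.*

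The next result identifies the source of the gain.

**Proposition 4 (Discontinuous and bivariate predictors).** *Modify Assumption 1 to allow either a measurable $g:\mathcal X\to[0,1]$ or a continuous $g:\mathcal X\to[0,1]^2$. For every $N$, the minimax risk is then*

- *at least $c\,n^{-r(d/\beta)}$ for the free class;*
- *at least $c\,n^{-r(a)}$ for the smooth class, with $a$ given by (1.2).*

Thus a single continuous predictor can help with no regularity in the pseudo-label, while two continuous predictors cannot.

## 5 Linear and Polynomial Calibration

Consider a varying-coefficient model (Hastie and Tibshirani, 1993) whose index is the black box:

$$f^*(x)=a_0(g(x))+x^\top b_0(g(x)).\tag{5.1}$$

We require the coefficient functions only to be bounded.

**Proposition 5 (Polynomial calibration).** *Replace $\mathcal M_j$ by the class of all $\mu$ such that every $\mu(\cdot,w)$ is a polynomial of degree at most $D$ with coefficients bounded by $B$.*

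*(i) For $D=1$, the estimator with a suitable $\delta$ has risk at most a constant times*

$$n^{-2\beta/(2\beta+1)}\log^{d+2}n+(\log N/N)^{2(\beta\wedge1)/d}.$$

*The power of $n$ is optimal.*

*(ii) For any fixed $D$, the same bound holds with first term $n^{-r(1+1/\beta)+\eta}$.*

In model (5.1), the labeled sample therefore determines $f^*$ at the univariate rate. For every degree, the power of $n$ is free of $d$.

## 6 Connections With Existing Methods

**Calibration followed by imputation.** The guarantees for PAST (Xia and Wainwright, 2024) and wPPRC (Su, Zhou and Huang, 2026) pass through the error of a fitted calibration function. They allow random pseudo-labels, which our results do not. The double smoothness model and the benchmark (1.2) are due to the latter paper. Its analysis uses each smoothness condition in a separate step. The exponent (1.3) comes from using them together, and it can be smaller than both terms of (1.2).

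**Additive corrections.** Li and Zhang (2026) and Zhou (2026) allow an irregular black box but require $f^*-g$ to be smooth. This fixes the dependence of $\mu^*$ on the pseudo-label. Here that dependence is unknown and may vary with $x$.

**Ordinal side information.** Xu et al. (2020) study regression when unlabeled points are ranked by their regression values. For Lipschitz targets they obtain $n^{-2/3}+N^{-2/d}$ up to logarithms. Proposition 5 gives the same rate for continuous predictors without monotonicity, and allows covariate effects.

**Geometric tools.** Measuring a multivariate function along curves that cross its level sets goes back to Kronrod (1950). We also use the bound on geodesic diameters of semialgebraic sets (Yomdin and Comte, 2004), John's ellipsoid, and bases of maximal determinant, known as barycentric spanners (Awerbuch and Kleinberg, 2008). Iterating a bounded-complexity step after rescaling is in the spirit of Yomdin's work.

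## 7 Conclusion

For a continuous black box, the smoothness of the regression function can stand in for smoothness of the calibration function in the pseudo-label. The resulting guarantees are uniform over all continuous predictors.

Three problems remain.

1. Outside Table 1, our bounds do not match. For the free class with $\beta<1$, we conjecture that Theorem 3(ii) is sharp in every dimension.
2. For $\beta>1$, we have not determined the optimal dependence on $N$.
3. Our estimator searches a net and uses the smoothness parameters. We make no claim about computational efficiency or adaptation.

# Supplementary Material

## S1 Paths Crossing Level Sets

In Sections S1 and S2, let $\Omega=[-1,2]^d$ and $\Omega_0=[-1/4,5/4]^d$, and let $g:\Omega\to\mathbb R$ be continuous. Put

$$\Gamma_w=\{y\in\Omega:g(y)=w\},\qquad V(w)=\operatorname{vol}\{y\in\Omega:g(y)>w\}.$$

Let $\Pi_D$ be the space of polynomials of degree at most $D\ge1$, and let $q=\dim\Pi_D$. We use three standard facts.

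**(F1)** Consider a subset of a fixed cube defined by a bounded number of nonstrict polynomial inequalities of bounded degree. It has at most $C$ connected components. Any two points of a component are joined within it by a path of length at most $C$. The constant does not depend on the coefficients (Yomdin and Comte, 2004, Chapter 4).

**(F2)** A compact subset of a $q$-dimensional space contains at most $q$ elements of which every element is a linear combination with coefficients in $[-1,1]$. To see this, maximize a determinant and apply Cramer's rule. Applied to evaluation functionals, this shows that each nonempty $\Gamma_w$ contains at most $q$ *norming points* $y_i$, satisfying $\sup_{\Gamma_w}|P|\le q\max_i|P(y_i)|$ for all $P\in\Pi_D$.

**(F3)** A compact symmetric convex set $A\subset\mathbb R^q$ satisfies $\mathcal E\subset A\subset\sqrt q\,\mathcal E$ for a centered, possibly degenerate, ellipsoid $\mathcal E$ (John, 1948).

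Let $u$ be an affine function with unit gradient that vanishes somewhere in $\Omega_0$. Call a level $w$ *$\omega$-flat with respect to $u$* if, within $\Omega$, we have $g>w$ on $\{u>\omega\}$ and $g<w$ on $\{u<-\omega\}$.

**Lemma S1 (Flat levels).** *If $w$ and $w'$ are $\omega$-flat with respect to $u$ and $u'$, then*

$$\sup_\Omega|u-u'|\le C\{|V(w)-V(w')|+\omega\}.$$

*Proof.* Let $v$ be the volume in $\Omega$ of $\{u>0\}\triangle\{u'>0\}$. The sets $\{g>w\}$ and $\{g>w'\}$ are nested, so $v\le|V(w)-V(w')|+C\omega$. It remains to show that $\sup_\Omega|u-u'|\le Cv$. When the supremum exceeds a small constant, this follows from compactness.

Otherwise, take a disc $\Delta\subset\{u=0\}$ of radius $1/4$ centered in $\Omega_0$. From each $y\in\Delta$, a normal segment of length $|u'(y)|$ lies in the symmetric difference. Hence $v\ge\int_\Delta|u'|\ge c\sup_\Delta|u'|$. The last quantity controls the offset of $u'$ and the component of $\nabla u'$ tangent to $\Delta$. Since the two gradients are nearby unit vectors, it controls $u-u'$. ∎

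A *pair of size $G$* is a point $x\in\Omega_0$ together with $P\in\Pi_D$ such that

$$|P|\le2\ \text{ on }\Gamma_{g(x)},\qquad |P|\le G\ \text{ on }\Omega.$$

The next lemma is the main geometric step. Subdividing $\Omega_0$ into cubes would give about $G^d$ paths. The lemma reduces the power to essentially one.

**Lemma S2 (Crossing paths).** *For $G\ge1$, there are at most $CG^{1+\eta}$ paths in $\Omega_0$, each of length at most $C$, with the following property. For every pair $(x,P)$ of size $G$, one of the paths satisfies $|P-P(x)|\le1/4$ along its whole length and has endpoints with*

$$g(y_-)\le g(x)\le g(y_+).$$

*For $D=1$, one may take $\eta=0$.*

*Proof.* Define the *amplitude* of a family of pairs as the supremum of $|P(x')|$ over all members $(x,P)$ and $(x',P')$. The family of all pairs of size $G$ has amplitude at most $G$. We split it into families of bounded amplitude and give each of them boundedly many paths.

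*Step 1: pieces and paths.* Consider a family of amplitude at most $a$. Apply (F2) to the closure of its set of polynomials to obtain $P^1,\dots,P^q$, padding with zeros if necessary. Set

$$v=(P^1,\dots,P^q)/a,\qquad Z=\{y\in\Omega_0:v(y)\in[-1,1]^q\}.$$

The set $Z$ contains every point of the family. Every polynomial of the family has the form $P=a\,p^\top v$ with $p\in[-1,1]^q$.

For $\lambda\in(0,1]$, divide $[-1,1]^q$ into at most $C\lambda^{-q}$ closed cubes $U$ of diameter at most $\lambda/2$. Apply (F1) to each set $\{(y,v(y)):y\in\Omega_0,\ v(y)\in U\}$. This covers $Z$ by at most $C\lambda^{-q}$ compact connected *pieces*, on each of which $v$ varies by at most $\lambda/2$.

In each piece $Z'$, join a minimizer of $g$ to a maximizer by a path whose lift $(y,v(y))$ has length at most $C$. For $t\in g(Z')$, let $y_{Z'}(t)$ be the first point of this path at which $g=t$. Its position along the path is nondecreasing in $t$.

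If $a\ge1$ is bounded by a constant, take $\lambda=1/(2\sqrt q\,a)$. Every polynomial of the family then varies by at most $1/4$ on each piece. Thus $C$ paths serve the whole family.

*Step 2: reducing the amplitude.* Fix constants $1=\lambda_0>\lambda_1>\dots>\lambda_{q+1}$, to be chosen below. Suppose that $a\ge a_0:=1/\lambda_{q+1}$.

For a level $t$ of the family, let $A_t=v(Z\cap\Gamma_t)$. Apply (F3) to the symmetric convex hull of $A_t$. The ellipsoid has $q$ semiaxes, so one of the $q+1$ intervals $(\lambda_{k+1},\lambda_k)$ contains none of their lengths. Assign such an index $k$ to $t$.

Fix $k$, write $\lambda=\lambda_k$ and $\rho=\lambda_{k+1}$, and use the pieces at scale $\lambda$. We claim that, if $t$ has index $k$ and $p\in[-1,1]^q$, then

$$\sup_{z\in A_t}|p^\top z|\le2\max_{Z':\,t\in g(Z')}|p^\top v(y_{Z'}(t))|+C\rho.\tag{S1}$$

Let $\bar p$ be the projection of $p$ onto the span of the semiaxes of length at least $\lambda$. The other semiaxes have length at most $\rho$, so $|(p-\bar p)^\top z|\le C\rho$ on $A_t$.

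Let $S=\max_{z\in A_t}|\bar p^\top z|$. The ellipsoid is contained in the symmetric convex hull, so $\lambda\|\bar p\|_2\le S$. The maximum is attained at $v(y)$ for some $y\in\Gamma_t$ in a piece $Z'$. Therefore

$$|\bar p^\top v(y_{Z'}(t))|\ge S-\lambda\|\bar p\|_2/2\ge S/2,$$

which proves (S1).

By monotonicity, each piece $Z'$ gives a partition of the real line into at most $C/\rho$ intervals of two kinds. An interval of the first kind misses $g(Z')$. An interval of the second kind lies in $g(Z')$, and $v(y_{Z'}(\cdot))$ varies on it by at most $\rho$. The common refinement of these partitions has at most $C\lambda^{-q}/\rho$ intervals, because the numbers of cut points add.

Group the pairs whose level has index $k$ according to the interval containing that level. Let $(x,P)$ and $(x',P')$ be in one group, with levels $t$ and $t'$. Since $|P|\le2$ on $\Gamma_t$, we have $|p^\top v(y_{Z'}(t))|\le2/a$ for each relevant piece. Applying (S1) at $t'$ gives

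$$|P(x')|/a\le4/a+C\rho\le C_1\rho,$$

where $C_1\ge1$ does not depend on the $\lambda_k$.

We have thus split the family into groups of amplitudes at most $\theta_ia$. At most $C\lambda_k^{-q}/\lambda_{k+1}$ groups have $\theta_i=C_1\lambda_{k+1}$. Choosing each $\lambda_{k+1}$ small enough in terms of $\lambda_k$ and $\eta$ gives

$$1/a_0\le\theta_i\le1/2,\qquad \sum_i\theta_i^{1+\eta}\le C\sum_{k=0}^q\lambda_k^{-q}\lambda_{k+1}^{\eta}\le1.$$

By induction on $\lceil\log_2a\rceil$, any family of amplitude at most $a$, with $a\ge1$, splits into at most $a^{1+\eta}$ families of amplitude at most $a_0$. Step 1 now proves the general assertion.

*Step 3: degree one.* The pairs with $\|\nabla P\|_2<8$ form one family of bounded amplitude. Consider those with $\|\nabla P\|_2\in[H,2H)$, where $H\ge8$ is dyadic. It suffices to split them into $CH$ families of bounded amplitude and to sum over $H\le CG$.

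For such a pair, put $w=g(x)$ and $u=\{P-P(x)\}/\|\nabla P\|_2$. Then $\Gamma_w\subset\{|u|\le4/H\}$. On each of the two convex parts of $\Omega$ outside this slab, $g-w$ has constant sign.

If the two signs differ, $w$ is $4/H$-flat with respect to $u$ or $-u$. Group these pairs by $\lfloor HV(w)\rfloor$. Within a group, Lemma S1 gives $|u(x')|\le C/H$, and so $|P(x')|\le C$.

If both signs are positive, then $|P|\le10$ on $\{g\le w\}$. Consider the norms

$$\|Q\|_w=\sup_{\{g\le w\}}|Q|+H^{-1}\sup_\Omega|Q|,\qquad Q\in\Pi_1.$$

Their unit balls are nested, and their volumes differ by a factor of at most $(2H)^{d+1}$. Form $C\log H$ groups within which these volumes differ by a factor of at most two. Nested symmetric convex bodies with this volume ratio define norms that are equivalent up to a constant. Hence $|P(x')|\le\|P\|_{g(x')}\le C\|P\|_w\le C$ within a group. The case of two negative signs is symmetric. ∎

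## S2 A Determining Set in One Cube

**Lemma S3 (Determining set).** *Let $L\ge4$, $K\ge1$ and $c_0=1/(16q)$. There is a set $\mathcal N\subset\Omega$ of at most $C(LK)^{1+\eta}$ points with the following property. Suppose that $F:\Omega\to[-1,1]$ satisfies:*

*(a) $F(x_0)\ge7/8$ for some $x_0\in[0,1]^d$;*

*(b) $|F(x)-F(y)|\le c_0$ whenever $\|x-y\|_2\le1/L$;*

*(c) for every $w$, some $P_w\in\Pi_D$ has $|F-P_w|\le c_0$ on $\Gamma_w$ and $\|\nabla^2P_w\|_{\rm op}\le K$ on $\Omega$.*

*Then $\max_{\mathcal N}|F|\ge c_0$. If $D=K=1$, then $CL\log L$ points suffice.*

*Proof.* Let $U\subset\Omega_0$ be the closed ball of radius $1/L$ around $x_0$. For $x\in U$, the polynomial $P=P_{g(x)}$ satisfies $P(x)\ge3/4$ and $|P|\le2$ on $\Gamma_{g(x)}$. Put $\gamma(x)=\|\nabla P(x)\|_2$. Then $(x,P)$ is a pair of size $C\{\gamma(x)+K\}$.

We distinguish three cases, using a large constant $C_2$. The points added to $\mathcal N$ in each case do not depend on $F$.

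*Case 1: $\gamma(x)\le6dK$ for some $x\in U$.* Take the paths of Lemma S2 for size $CK$, and add points spaced $1/L$ apart along them. This uses at most $CLK^{1+\eta}$ points.

One of these paths meets $\Gamma_{g(x)}$ at a point where $P\ge1/2$. By (b) and (c), $F\ge1/2-2c_0$ at a nearby point of $\mathcal N$.

*Case 2: $6dK<\gamma(x)\le C_2LK$ for some $x\in U$.* For each $G=2^i\cdot6dK\le C_2LK$ with $i\ge0$, take the paths for size $CG$. From both endpoints of each path, draw the $2d$ coordinate segments of length $\tau=4\sqrt d/G\le3/4$. Add points spaced $1/L$ apart on these short segments only. Their number is at most

$$\sum_GCG^{1+\eta}(1+L/G)\le C(LK)^{1+\eta}.$$

When $D=K=1$, we take $\eta=0$ in the sum and obtain $CL\log L$.

Choose $G$ with $\gamma(x)\in[G,2G)$. By the Hessian bound, some signed coordinate vector $e$ has $e^\top\nabla P\ge G/(2\sqrt d)$ throughout $\Omega$. Take the path serving $(x,P)$, on which $P\ge1/2$. On its translate by $\tau e$ we have $P>2$, so the translate avoids $\Gamma_{g(x)}$.

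Now travel from $y_-$ to $y_-+\tau e$, then along the translate, and then from $y_++\tau e$ to $y_+$. This route must meet $\Gamma_{g(x)}$. It does so on one of the two short segments, where $P\ge1/2$. Conclude as in Case 1.

*Case 3: $\gamma(x)>C_2LK$ for all $x\in U$.* By Taylor's formula, each level set meeting $U$ lies within $\kappa/L$ of a hyperplane meeting $U$, where $\kappa=C/C_2$. The corresponding slab occupies a fraction at most $C\kappa$ of $U$.

We can therefore choose $w_1<w_2$ in $g(U)$ such that $\{g>w_1\}$ and $\{g>w_2\}$ occupy fractions of $U$ within $C\kappa$ of $3/4$ and $1/4$. For small $\kappa$, the function $g-w_i$ has opposite signs on the two sides of its slab. Otherwise its fraction would be within $C\kappa$ of zero or one.

Thus $w_i$ is $\kappa/L$-flat with respect to some $u_i$. The two fractions force $u_1(x_0)\ge c/L$ and $u_2(x_0)\le0$. For $C_2$ large, Lemma S1 gives

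$$V(w_1)-V(w_2)\ge c_1/L,$$

with $c_1$ depending only on $d$.

For each integer $k\ge0$ with $kc_1/(2L)<3^d$, let $t_k=\inf\{w:V(w)\le kc_1/(2L)\}$. Add the norming points of all $\Gamma_{t_k}$, at most $CL$ points in total. Some $t_k$ lies in $[w_1,w_2]\subset g(U)$, so $\sup_{\Gamma_{t_k}}|P_{t_k}|\ge3/4$. At one of its norming points, $|F|\ge3/(4q)-c_0\ge c_0$. ∎

## S3 Proofs of the Upper Bounds

We use two classical facts about $C^a$ on a $k$-dimensional cube. Its balls have supremum-norm entropy at most $C\delta^{-k/a}$ at scale $\delta$ (Kolmogorov and Tikhomirov, 1959). Also, for an integer $i<a$ and $0<H\le1$,

$$\|\nabla^iu\|_\infty\le C\{H^{-i}\|u\|_\infty+H^{a-i}\|u\|_{C^a}\}.\tag{S2}$$

Put $h=\delta^{1/\beta}$ and $\epsilon=\delta^{1/s}$, so that $h<\epsilon$.

**Lemma S4 (Global determining set).** *Let $g$ be continuous on $\mathcal X$ and $K\ge1$. There is a set $\mathcal N\subset\mathcal X$ of at most $C\epsilon^{-d}(K\epsilon/h)^{1+\eta}$ points such that*

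$$\|f\|_\infty\le C\Big(\max_{\mathcal N}|f|+\delta\Big)$$

*whenever $f\in C^\beta(\mathcal X,2B)$ and some $\mu$ satisfies:*

- *$\mu(\cdot,w)\in C^s(\mathcal X,2B)$ for all $w$;*
- *$|f(x)-\mu(x,g(x))|\le2\delta$ for all $x$;*
- *if $s>2$, $\|\nabla_x^2\mu\|_\infty\le K\delta/\epsilon^2$.*

*For $s\le2$, $C\epsilon^{-d}(\epsilon/h)\log(1/\delta)$ points suffice.*

*Proof.* Take $D=1\vee(\lceil s\rceil-1)$, and take $K=1$ if $s\le2$. We may assume that $M=\|f\|_\infty\ge C_3\delta$ for a large constant $C_3$. Choose the sign of $F=\pm f/M$ so that $\max F=1$.

For a small $c_2$, the function $F$ varies by at most $c_0$ over distances at most $c_2h$. This follows from the Hölder condition if $\beta\le1$, and from (S2) with $H=h$ otherwise.

Let $h'=c_2h/\sqrt d$. Then $F(x_0)\ge7/8$ at some $x_0\in[h',1-h']^d$. Cover $[h',1-h']$ by intervals of length at most $\epsilon$ whose concentric triples lie in $[0,1]$. With lengths decreasing geometrically near the endpoints, this takes

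$$C\{\epsilon^{-1}+\log(1/h)\}\le C/\epsilon\tag{S3}$$

intervals. Their products form at most $C\epsilon^{-d}$ boxes.

Map the triple of each box affinely onto $\Omega$, and apply Lemma S3 with $L=\epsilon/(c_2h)$. Let $\mathcal N$ be the union of the resulting sets. Conditions (a) and (b) hold for a box containing $x_0$.

For (c), use the Taylor polynomial of $\pm\mu(\cdot,w)/M$ of degree $\lceil s\rceil-1$ at the center of that box. On the level set it differs from $F$ by at most $C\delta/M\le c_0$. Its Hessian vanishes if $s\le2$. If $s>2$, its Hessian in the rescaled coordinates has norm at most

$$C\epsilon^2(K\delta/\epsilon^2+\epsilon^{s-2})/M\le K.$$

Hence $\max_{\mathcal N}|f|\ge c_0M$. ∎

**Proof of Theorem 1.** Partition $\mathcal F_{\rm F}(g,\delta)$ according to the values on $\mathcal N$, rounded to multiples of $\delta$. Lemma S4 applies to differences of members, with $K=C\epsilon^2/\delta$ when $s>2$. Each part therefore has diameter at most $C\delta$, and the logarithm of the number of parts is at most $C|\mathcal N|\log(1/\delta)$. Since

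$$\epsilon^{-d}(\epsilon/h)=\delta^{-\alpha},\qquad \epsilon^2/\delta=\delta^{-(1-2/s)},$$

the assertion for $j=\rm F$ follows after decreasing $\eta$.

Now let $j=\rm S$. If $s\ge2\beta$, use the entropy bound $C\delta^{-(d+1)/s}$ for $\mathcal M_{\rm S}$. If $s<2\beta$ and $s\le2$, use $\mathcal F_{\rm S}\subset\mathcal F_{\rm F}$.

In the remaining case $2<s<2\beta$, set

$$R=(h/\epsilon^2)^{1/(d+s-1)}\in[1,1/\epsilon],\qquad H=R\epsilon.$$

First divide $\mathcal M_{\rm S}$ into $\exp(CH^{-(d+1)})$ sets of diameter at most $H^s$. Assign each $f$ to a set containing one of its calibration functions. By (S2), differences within a set have Hessian at most $CH^{s-2}$. We may therefore refine by rounded values as above, with $K=CR^{s-2}$. The two entropy contributions balance, because

$$H^{-(d+1)}=\epsilon^{-d}(\epsilon/h)R^{s-2}=\delta^{-\overline\alpha_{\rm S}}.\qquad∎$$

**Proof of Theorem 2.** The bound is trivial if $\delta=1/2$, so assume otherwise. With probability at least $1-C/N$, each of the $m^d$ cubes contains a covariate from $\mathcal U$.

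On this event, $\widehat g(x)$ is a convex combination of values of $g$ at points within $2\sqrt d/m$ of $x$. By the intermediate value theorem, $\widehat g(x)=g(x')$ for some $x'\in\mathcal X$ within that distance. Thus

$$|f^*(x)-\mu^*(x,\widehat g(x))|\le|f^*(x)-f^*(x')|+|\mu^*(x',g(x'))-\mu^*(x,g(x'))|\le C_0m^{-(\beta\wedge1)}.$$

Hence $f^*\in\mathcal F_j(\widehat g,\delta)$.

Given $\mathcal U$, the class $\mathcal H$ is finite, bounded and independent of $\mathcal L$. Bernstein's inequality and a union bound give the standard least-squares inequality

$$\mathbb E\big[\|\widehat f-f^*\|_{L^2(P_X)}^2\mid\mathcal U\big]\lesssim\min_{f\in\mathcal H}\|f-f^*\|_{L^2(P_X)}^2+\frac{\log(2|\mathcal H|)}{n}.$$

Apply Theorem 1 to $\widehat g$ and substitute $\delta$. The exceptional event contributes $C/N$, which is absorbed because $d\ge2$. ∎

**Proof of Proposition 5.** Repeat the proof of Lemma S4 with $\epsilon=1$, using the polynomials $\mu(\cdot,w)$ themselves. The left side of (S3) now gives $C\log^d(1/\delta)$ boxes, and $L=C/h$.

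For $D=1$, take $K=1$. The entropy is at most $C\delta^{-1/\beta}\log^{d+2}(1/\delta)$. For general $D$, take $K=C/\delta$, which gives $C\delta^{-1-1/\beta-\eta}$. The proof of Theorem 2 is unchanged.

For optimality, take $g(x)=x_1$ and $b_0=0$ in (5.1). This is univariate $\beta$-Hölder regression. ∎

## S4 Proofs of the Lower Bounds

Throughout, $X$ is uniform and the noise is $\mathrm N(0,\sigma^2)$. We use the following form of Assouad's lemma (Tsybakov, 2009, Chapter 2).

Suppose that, for every small $\delta$, there is a single $g$ for which the model contains all

$$f_\xi=\sum_{k=1}^T\xi_k\varphi_k,\qquad \xi\in\{0,1\}^T.$$

Suppose also that the $\varphi_k$ have disjoint supports up to null sets, that $\|\varphi_k\|_{L^2}^2\asymp\delta^2/T$, and that $T\asymp\delta^{-a}$. Then the minimax risk is at least $cn^{-r(a)}$ for every $N$. Indeed, the pseudo-labels carry no information about $\xi$. With $\delta\asymp n^{-1/(2+a)}$, neighboring hypotheses have bounded Kullback–Leibler divergence.

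Fix a smooth $\chi:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$. For an interval or cube $I$, let $\chi_I$ be its rescaling, or product of rescalings, to $I$. We round lengths by constant factors so that partitions are exact. A function whose derivatives of order $i\le\lceil a\rceil$ are $O(\delta t^{-i})$ has bounded $C^a$ norm whenever $\delta\lesssim t^a\le1$. A small constant $c$ then places it in the required ball.

**Proof of Theorem 3(i).** Divide $\mathcal X$ into cubes $I$ of side $\epsilon$, and let $g(x)=\operatorname{dist}(x_1/\epsilon,2\mathbb Z)$. On each cube, $g$ is affine with slope $\pm1/\epsilon$ and range $[0,1]$.

Divide $[1/4,3/4]$ into intervals $J$ of length $\lambda$. Take $\lambda\asymp h/\epsilon$ for the free class and $\lambda\asymp\epsilon\vee(h/\epsilon)$ for the smooth class. Set

$$\mu_\xi(x,w)=c\delta\sum_{I,J}\xi_{IJ}\chi_I(x)\chi_J(w).$$

This belongs to $\mathcal M_j$. The derivatives of $f_\xi=\mu_\xi(\cdot,g(\cdot))$ of order $i$ are $O\{\delta(\epsilon\lambda)^{-i}\}$. Since $\epsilon\lambda\gtrsim h$, we have $f_\xi\in C^\beta(\mathcal X,B)$. There are $T\asymp\epsilon^{-d}/\lambda\asymp\delta^{-\underline\alpha_j}$ bumps, which gives the first term.

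For the second term, divide $\mathcal X$ into at least $2(n+N)$ cubes $J$ of side $t\asymp N^{-1/d}$. Take $\mu(x,w)=cw$ and $g=ct^\beta\sum_J\xi_J\chi_J$, with $\xi$ uniform on the hypercube. Given the covariates, at least half of the cubes are empty. Their coordinates $\xi_J$ are independent of the data, so the Bayes risk is at least $ct^{2\beta}$. ∎

**Proof of Theorem 3(ii).** We build thin tubes that $g$ traverses one at a time. Outside the current tube, each level set stays near the zero set of the calibration function.

Let

$$b(x)=\sqrt\delta\,\prod_{l=3}^d|\sin(\pi x_l/\epsilon)|,$$

where an empty product equals one. For $0\le i<\lfloor1/(4\sqrt\delta)\rfloor$, put

$$y_i=x_1-(4i+2)\sqrt\delta,\qquad \phi_i=b^2-y_i^2,$$

and call $\{|y_i|\le2\sqrt\delta\}$ the $i$th layer. The functions $\phi_i$ have bounded $C^s$ norms. Since $s>2$, the function $b$ has a bounded Lipschitz constant.

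The set $\{\phi_i>0\}$ consists of $M=\epsilon^{-(d-2)}$ tubes parallel to the $x_2$ axis, one over each $\epsilon$-cube in $(x_3,\dots,x_d)$. Number these cubes $k=0,\dots,M-1$, and set $u(x)=(k+x_2)/M$ over the $k$th cube. For $0<\tau<\sqrt\delta$, define $g$ on layer $i$ by

$$g=\begin{cases}i,&y_i\le-b-\tau,\\ i+u\min(1,b/\tau),&|y_i|\le b,\\ i+1,&y_i\ge b+\tau,\end{cases}$$

with linear interpolation in $x_1$ in between. Extend $g$ as a constant beyond the last layer. The jumps of $u$ occur only where $b=0$, so $g$ is continuous and $C/\tau$-Lipschitz. Its range can be rescaled to $[0,1]$ without affecting the free class.

Divide each interval $[i+k/M,\,i+(k+1)/M]$ into about $1/h$ equal intervals $J$. Set

$$a_\xi=\sum_J\xi_J\chi_J,\qquad \mu_\xi(x,w)=c\,a_\xi(w)\phi_i(x)\quad\text{for }w\in[i,i+1].$$

This is well defined because $a_\xi$ vanishes at the integers. It belongs to $\mathcal M_{\rm F}$.

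It remains to bound the Hölder norm of $f_\xi=\mu_\xi(\cdot,g(\cdot))$. Let $f_\xi^0$ equal $c\,a_\xi(i+u)\phi_i$ on the tubes of layer $i$, and zero elsewhere. On the tubes, $|\phi_i|\le\delta$ and $\|\nabla\phi_i\|_2\le C\sqrt\delta$. Hence $f^0_\xi$ is bounded by $c\delta$ and is $Cc\delta/h$-Lipschitz, so $\|f_\xi^0\|_{C^\beta}\le Cc$.

The functions $f_\xi$ and $f_\xi^0$ differ only where $\big||y_i|-b\big|\le\tau$. There $|\phi_i|\le C\tau$, which offsets the bound $C/\tau$ on $\nabla g$. Thus $f_\xi-f_\xi^0$ is bounded by $C\tau$ and has a Lipschitz constant $\Lambda_\delta$ independent of $\tau$ and $\xi$. Since $\beta<1$,

$$\|f_\xi-f_\xi^0\|_{C^\beta}\le C(\tau+\Lambda_\delta^\beta\tau^{1-\beta})\longrightarrow0\qquad\text{as }\tau\to0.$$

For small $c$ and $\tau$, every $f_\xi$ is therefore admissible. The bumps have disjoint supports, and their squared norms are of order $\delta^2\sqrt\delta\,h\,\epsilon^{d-2}$. Their number is

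$$T\asymp\delta^{-1/2}h^{-1}\epsilon^{-(d-2)}\asymp\delta^{-(\alpha+1/2-1/s)}.\qquad∎$$

**Proof of Proposition 4.** Divide $\mathcal X$ into cubes $I$ of side $\epsilon$. Divide the middle half of each into cubes $J$ of side $t$, and let $I(J)$ be the cube containing $J$. Take $t\asymp h$ for the free class and $t\asymp h\vee\epsilon^{1+1/d}$ for the smooth class.

Within each $I$, give the cubes $J$ levels $w_J\in[0,1/2]$ that are $\lambda$-separated, where $\lambda\asymp(t/\epsilon)^d$ and $\lambda\le1/2$. In the smooth case, $\lambda\gtrsim\epsilon$. Let $\zeta$ be smooth, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$.

For two continuous predictors, choose a continuous $g_1$ equal to $w_J$ on the middle half $J'$ of each $J$. Let $g_2=\sum_J\chi_{J'}$, and set

$$\mu_\xi(x,w_1,w_2)=c\delta\sum_J\xi_J\chi_{I(J)}(x)\,\zeta\Big(\frac{w_1-w_J}{\lambda}\Big)\,w_2 .$$

For one discontinuous predictor, let $g=w_J+\lambda\chi_{J'}/4$ on $J$, and $g=1$ elsewhere. Use the same formula with $w_1=w$, and with $w_2$ replaced by $4(w-w_J)/\lambda$.

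In both cases $\mu_\xi$ is admissible, and

$$f_\xi=c\delta\sum_J\xi_J\chi_{I(J)}\chi_{J'}\in C^\beta(\mathcal X,B).$$

There are $T\asymp t^{-d}$ bumps, which gives the two exponents. ∎

**Proof of Corollaries 4.1 and 4.2.** For Corollary 4.1, compare Theorems 2 and 3. In the last row of Table 1, apply Theorem 2 with $s=2$ and a larger radius. If $\beta>1$ and $N\ge n^{d/2}$, the second term of Theorem 2 is $O(n^{-1}\log n)$ and is negligible.

For Corollary 4.2, first let $s>\beta$. Apply Theorem 2 with smoothness $s\wedge2>\beta$. The resulting exponent is below $d/\beta$, and the second term is at most $n^{-2\beta/d}$ up to logarithms. Both terms are polynomially smaller than $n^{-r(d/\beta)}$.

If $s\le\beta$, take $g$ constant and $\mu^*(x,w)=f^*(x)$. This is supervised regression over a small $\beta$-Hölder ball, so the risk is at least $cn^{-r(d/\beta)}$. ∎
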